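# Root-n Proximal Policy Learning at Every Observed Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When the proximal bridge equation has several solutions, a policy can be chosen to minimize regret in the worst case over them. The existing root-n guarantee for this problem requires a ball of bridges, a solution strictly inside it, test features known to recover the equation, and a dual radius above an unknown population threshold. We show that none of these conditions is needed. For any compact semialgebraic bridge class, one learner has root-n excess worst-case regret at every observed law. Convexity alone guarantees no rate at all. For the ball, we give a spectral learner with a dimension-free finite-sample bound. Its dependence on sample size, moment strength and interior margin has three regimes, and we prove a matching lower bound in each. Finally, under an overlap condition, we characterize the observed bridges that arise from a latent causal model. For discrete data we learn the causal minimax-regret policy itself at the root-n rate, which removes a nonvanishing term from the earlier guarantee.

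## 1 Introduction

Proxy variables make it possible to compare treatment policies when a confounder is unmeasured (Miao et al., 2018). The comparison passes through a bridge function that solves a conditional moment equation. If the solution is not unique, different solutions may favor different policies.

Anonymous (2027) proposes to minimize the worst-case regret over all solutions. The main result of that paper (Theorems 2 and 3 and Corollary 8 there) concerns bridges in a finite-dimensional ball and mixtures of $J$ policies. After rescaling, it bounds excess worst-case regret by a term of order

$$\frac{\Lambda+J}{\sqrt n},\qquad\text{provided that } m>0\ \text{ and }\ \Lambda\ge\frac{K_\Pi}{sm}. \tag{1}$$

Here $\Lambda$ is a dual radius chosen by the analyst, $s$ is the smallest nonzero singular value of a population moment matrix, $m$ is the interior margin of the minimum-norm bridge, and $K_\Pi$ is the size of the policy contrasts. The test features must also recover the conditional equation. For regret over causal models, the bound has a further term that does not decrease with $n$.

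Both $s$ and $m$ are unknown. No fixed $\Lambda$ satisfies (1) for all laws, a growing $\Lambda$ loses the root-n bound, and $m=0$ is excluded. The underlying difficulty is that the solution set is a discontinuous function of the moments. We therefore ask: *Can a single learner attain the root-n rate at every law, and what is the exact finite-sample cost of not knowing $s$ and $m$?*

This paper makes three **contributions**.

**(i)** We prove the root-n rate at every law, for every compact semialgebraic bridge class and for mixtures of any VC class of policies (Theorem 2). The result fails for general convex bridge classes (Theorem 5(d)).

**(ii)** For the ball, we determine the optimal adaptive rate as a function of $(n,s,m)$, including weak moments and $m=0$ (Theorems 4 and 5). The learner solves one second-order cone program, and $J$ in (1) becomes $\sqrt{\log J}$.

**(iii)** We characterize the causally attainable bridges (Proposition 1), a question left open by Anonymous (2027). For discrete data, Theorem 2 gives root-n excess causal regret.

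## 2 Related Work

**Nonunique bridges.** Zhang et al. (2023) and Bennett et al. (2022) study functionals that remain identified when the bridge does not. Kallus et al. (2021) distinguish latent bridges from solutions of the observed equation. Ghassami et al. (2023) bound causal effects without completeness. Our model and objectives are those of Anonymous (2027). The inequalities in Proposition 1 are range restrictions in the manner of Manski (1990). The new part is their sufficiency.

**Programs with estimated constraints.** The closest general result is due to Voronin (2025), who estimates the value of a linear program at the pointwise root-n rate without constraint qualifications. He also shows that uniform consistency is impossible. His estimator relies on the finitely many faces of a polytope, so it does not cover a ball. Our argument estimates the entire feasible set of any bounded semialgebraic program. Set expansion (Chernozhukov et al., 2007) handles nonlinear constraints but loses a diverging factor in the rate. Ben-Michael (2025) learns policies from conditional linear programs whose constraint matrix is known.

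**Borrowed tools.** We use the generic Lipschitz theorem of Daniilidis & Pang (2011). Selecting a degenerate model inside a slowly shrinking neighborhood is the idea behind Hodges' estimator and moment selection (Andrews & Soares, 2010). Generic test functions go back to Bierens (1990), and comparison across scales to Lepski (1990). The perturbation identities follow Wedin (1973). The adaptation lower bounds follow the constrained-risk method of Brown & Low (1996).

## 3 Problem Setup

### 3.1 Data, bridges and moments

The sample consists of $n\ge3$ independent draws of $O=(Y,A,Z,W,X)$ from a law $P$ on a standard Borel space. Treatment $A$ is binary, $Z$ and $W$ are proxies, and $\mathsf S=(A,Z,X)$. Bridges are $h_{\theta,a}=\theta_a^\top\phi_a(W,X)$. The coefficient $\theta=(\theta_0,\theta_1)$ lies in a closed subset $\Theta$ of the unit ball $\mathbb B\subset\mathbb R^d$.

We take $|Y|\le1$ and $\|\phi_a\|\le1$. Any bounded problem has this form after rescaling. The letters $c$ and $C$ denote positive universal constants.

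**Assumption 1 (Proximal model).** *For some latent $U$, we have $Y=Y(A)$, $Y(a)\perp A\mid U,X$ and $0<P(A=1\mid U,X)<1$. Moreover $Y\perp Z\mid A,U,X$ and $W\perp(A,Z)\mid U,X$. Some $\theta^\dagger\in\Theta$ satisfies $\mathbb E[Y-h_{\theta^\dagger,A}\mid A,U,X]=0$.*

Write $g_\theta(\mathsf S)=\mathbb E[h_{\theta,A}-Y\mid\mathsf S]$. Assumption 1 implies $g_{\theta^\dagger}=0$ and $\mathbb E[Y(a)\mid U,X]=\mathbb E[h_{\theta^\dagger,a}\mid U,X]$. Call $\theta$ *attainable* if it serves as $\theta^\dagger$ in some model with observed law $P$.

For test features $\psi(\mathsf S)$ with $\|\psi\|\le1$, put

$$\xi=((1-A)\phi_0,A\phi_1),\qquad G=\mathbb E[\psi\xi^\top],\qquad v=\mathbb E[\psi Y].$$

The tests are *sufficient* if $G\theta=v$ is equivalent to $g_\theta=0$.

### 3.2 Regret targets

Let $\Pi$ be a class of policies $\pi(X)\in[0,1]$. Put $\zeta=(-\phi_0,\phi_1)$, $r_\pi=\mathbb E[\pi(X)\zeta]$ and $K_\Pi=\sup_{\pi,\pi'}\|r_{\pi'}-r_\pi\|\le\sqrt2$. A nonempty set $\mathcal C\subset\mathbb B$ defines

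$$R_{\mathcal C}(\pi)=\sup_{\theta\in\mathcal C}\sup_{\pi'\in\Pi}(r_{\pi'}-r_\pi)^\top\theta,\qquad \mathcal E_{\mathcal C}(\pi)=R_{\mathcal C}(\pi)-\inf_{\pi'\in\Pi}R_{\mathcal C}(\pi'). \tag{2}$$

The *bridge target* uses $\mathcal C_\rho=\{\theta\in\Theta:\|g_\theta\|_{L_2(P)}\le\rho\}$ for $\rho\ge0$. The *causal target* uses the closure $\mathcal C_{\rm ca}$ of the attainable set. Its objective is the largest causal regret over all compatible models. We write $\mathcal E_\rho$ and $\mathcal E_{\rm ca}$ for the two excess regrets.

**Assumption 2 (Policy complexity).** *$\Pi$ lies in the convex hull of a pointwise measurable policy class $\Pi_0$. For some $V\ge1$, the $u$-covering numbers of $\Pi_0$ in every empirical $L_2$ norm are at most $(3/u)^V$ for $0<u\le1$.*

A hull of $J$ policies has $V=\max(1,\log J)$. A VC class has $V$ of the order of its dimension.

**Which bridges are causal?** The answer depends on the mean of each bridge in the opposite arm, $k_\theta(\mathsf S)=\mathbb E[h_{\theta,1-A}\mid\mathsf S]$.

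**Proposition 1 (Attainable bridges).** *Let $P$ be any law with $0<P(A=1\mid X)<1$ and $Y\in[y_-,y_+]\subset[-1,1]$. Define*

$$\mathcal C_+=\{\theta\in\mathcal C_0:\ y_-\le k_\theta(\mathsf S)\le y_+\ \text{a.s.}\}.$$

*(a) Every attainable $\theta$ belongs to $\mathcal C_+$.*

*(b) Suppose there are $c_0>0$ and a law $\nu$ on $[y_-,y_+]$, with both endpoints in its support, such that*

$$P(dy,dw\mid\mathsf S)\ge c_0\,\nu(dy)\,P(dw\mid X)\quad\text{a.s.} \tag{3}$$

*If $\theta\in\mathcal C_0$ and $y_-+\gamma\le k_\theta\le y_+-\gamma$ a.s. for some $\gamma>0$, then $\theta$ is attainable.*

*(c) If (3) holds, $\Theta$ is convex, and one $\theta$ as in (b) exists, then $\mathcal C_{\rm ca}=\mathcal C_+$.*

The proof is in Appendix A. Condition (3) holds for every law with full support on a finite alphabet, taking $y_\pm$ to be the extreme outcomes. A vector as in (b) exists if the true means $\mathbb E[Y(a)\mid U,X]$ stay away from $y_\pm$. That vector may lie on the boundary of $\Theta$.

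## 4 Method

### 4.1 From a bridge set to a policy

Hats on moments denote sample averages. Each learner first builds a nonempty set $\widehat{\mathcal C}\subset\mathbb B$. It then returns a measurable $\widehat\pi$ that minimizes

$$\widehat R(\pi)=\sup_{\theta\in\widehat{\mathcal C}}\sup_{\pi'\in\Pi}(\widehat r_{\pi'}-\widehat r_\pi)^\top\theta$$

to accuracy $n^{-1/2}$. A larger optimization error is simply added to the bounds. Throughout,

$$\ell(x)=2+\sqrt{8\log x},\qquad t_n=\ell(n)/\sqrt n .$$

**Random tests.** Sufficient tests need not be known. Let $f_1,f_2,\dots$ be the indicators of a countable algebra that generates the Borel sets of the space of $\mathsf S$. Draw independent $\chi_{kj}$, uniform on $[-1,1]$ and independent of the data, and set

$$\psi_k=d^{-1/2}\sum_{j\ge1}2^{-j}\chi_{kj}f_j,\qquad k=1,\dots,d. \tag{4}$$

### 4.2 The stratified learner

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. Examples include balls, polytopes, products of balls, nuclear-norm balls and sparsity constraints.

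Suppose the target set equals $\mathcal C(\mu)$, where $\mu$ is the mean of a bounded finite-dimensional function of $O$. Suppose also that the map $\mathcal C(\cdot)$ has a semialgebraic graph and closed values in $\mathbb B$. For $\mathcal C_0$ we use $\mu=(G,v)$ and $\mathcal C(\mu)=\{\theta\in\Theta:G\theta=v\}$. Appendix B.3 gives the maps for the other targets.

Let $d_H$ be Hausdorff distance and $\mathcal M_0=\{\mu:\mathcal C(\mu)\ne\varnothing\}$. Given $\mathcal M_j$, consider the points at which the restriction of $\mathcal C(\cdot)$ to $\mathcal M_j$ is not locally Lipschitz in $d_H$. Let $\mathcal M_{j+1}$ be their closure in $\mathcal M_j$. These sets do not depend on $P$, and only finitely many are nonempty. The learner has three steps.

1. Let $\widehat\jmath$ be the largest $j$ with $\operatorname{dist}(\widehat\mu,\mathcal M_j)\le n^{-1/4}$, or $0$ if there is none.
2. Select $\widetilde\mu\in\mathcal M_{\widehat\jmath}$ with $\|\widetilde\mu-\widehat\mu\|\le\operatorname{dist}(\widehat\mu,\mathcal M_{\widehat\jmath})+1/n$.
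3. Use $\widehat{\mathcal C}=\mathcal C(\widetilde\mu)$.

**A safeguarded variant.** Suppose $\mathcal C(\mu)=\{\theta\in\Theta:G\theta-v\in\mathcal K\}$ for a polyhedral cone $\mathcal K$. Define

$$\mathcal C^t=\{\theta\in\Theta:\operatorname{dist}(G\theta-v,\mathcal K)\le t\},\qquad\omega_P(t)=d_H(\mathcal C^t,\mathcal C^0),$$

and let $\widehat{\mathcal C}^t$ be the empirical version of $\mathcal C^t$. The variant uses $\widehat{\mathcal C}^{t_n}$ in place of $\mathcal C(\widetilde\mu)$ when $\widehat{\mathcal C}^{t_n}$ is nonempty and

$$d_H\big(\mathcal C(\widetilde\mu),\widehat{\mathcal C}^{t_n}\big)>H\,d_H\big(\widehat{\mathcal C}^{5t_n},\widehat{\mathcal C}^{t_n}\big). \tag{5}$$

The constant $H$ depends only on $\Theta$ and $\mathcal K$. It is specified in Appendix B.4.

### 4.3 The spectral learner

For $\Theta=\mathbb B$, the relevant degeneracies are a drop in rank and a zero margin. Both can be detected by thresholding.

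Form $\widetilde G$ from $\widehat G$ by setting all singular values at most $t_n$ to zero. If $\widetilde G=0$, use $\widehat{\mathcal C}=\mathbb B$. Otherwise let $\widehat s$ be the smallest retained singular value and put $\widehat N=\widehat s\sqrt n$. Let $\widetilde Q$ be the projector onto $\ker\widetilde G$, and let $\widetilde\theta$ be the projection of $\widetilde G^+\widehat v$ onto $\mathbb B$. Here $+$ denotes the pseudoinverse. With $z=1-\|\widetilde\theta\|^2$, set

$$\widehat m=\sqrt z\;\mathbf 1\{z>32\,\ell(2\widehat N)/\widehat N\},\qquad\widehat{\mathcal C}=\widetilde\theta+\widehat m\,\widetilde Q\,\mathbb B. \tag{6}$$

The support function of this set is $r\mapsto r^\top\widetilde\theta+\widehat m\|\widetilde Qr\|$. For a finite policy hull, minimizing $\widehat R$ is therefore a second-order cone program.

## 5 Theoretical Analysis

### 5.1 Root-n excess regret at every law

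**Theorem 2 (Root-n learning at every law).** *Let $\Theta$ be compact and semialgebraic, not necessarily convex, and let Assumption 2 hold. In each case below, the stratified learner does not depend on $P$. At every $P$ satisfying Assumption 1, there is $C_P<\infty$ such that*

$$\mathbb E\,\mathcal E(\widehat\pi)\le\frac{C_P+C\sqrt V}{\sqrt n}\qquad\text{for all }n. \tag{7}$$

*(a) $\mathcal E=\mathcal E_0$, with any sufficient tests. For every $P$, the tests (4) are almost surely sufficient. Hence (7) holds conditionally on their draw, and $\mathcal E_0(\widehat\pi)=O_P(n^{-1/2})$ with no further assumption.*

*(b) $\mathcal E=\mathcal E_\rho$ for a fixed $\rho>0$, if every $g_\theta$ lies in the span of the tests.*

*(c) $\mathcal E=\mathcal E_{\rm ca}$, if $O$ takes values in a known finite set.*

*(d) $\mathcal E=\mathcal E_{\rm ca}$, if $\mathsf S$ takes values in a known finite set and Proposition 1(c) applies with known $y_\pm$.*

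Appendices B.2 and B.3 contain the proof. Part (a) contains the root-n conclusion of Anonymous (2027) as a special case. At positive tolerance, the earlier bound is $\rho K_\Pi/(sm)+O_P(n^{-1/4})$. For the causal target, it is a population gap plus $O_P(n^{-1/2})$. Neither bound tends to zero in general, whereas (b), (c) and (d) give the root-n rate.

Pointwise rates can conceal poor behavior near degenerate laws. The safeguard adds the uniform guarantee of set expansion without losing (7).

**Proposition 3 (Simultaneous uniform guarantee).** *In cases (a) and (d), the safeguarded learner satisfies (7). For all $n$ and all laws covered by these cases, it also satisfies*

$$\mathbb E\,\mathcal E(\widehat\pi)\le2(H+1)K_\Pi\,\omega_P(6t_n)+C\sqrt{V/n}.$$

### 5.2 Exact rates over the bridge ball

Let $\Theta=\mathbb B$ and let the tests be sufficient. Let $s$ be the smallest nonzero singular value of $G$, with $s=1$ if $G=0$. Put

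$$\theta_{\min}=G^+v,\qquad m=\sqrt{1-\|\theta_{\min}\|^2},\qquad N=s\sqrt n .$$

**Theorem 4 (Adaptive finite-sample bound).** *Under Assumptions 1 and 2, the spectral learner satisfies*

$$\mathbb E\,\mathcal E_0(\widehat\pi)\le C\big\{K_\Pi\,\varepsilon_n(s,m)+\sqrt{V/n}\big\},$$

*where, with $\kappa=680$,*

$$\varepsilon_n(s,m)=\begin{cases}1,& N\le\kappa\sqrt{\log n},\\[2pt] 1/N+m,& N>\kappa\sqrt{\log n}\ \text{ and }\ Nm^2\le\kappa\sqrt{\log N},\\[2pt] 1/(Nm),&\text{otherwise.}\end{cases} \tag{8}$$

*The same bound holds for features in separable Hilbert spaces when $G$ has finite rank.*

The proof is in Appendix B.5. The last line of (8) recovers (1) with the best admissible $\Lambda$, although the learner knows neither $s$ nor $m$. At $m=0$ the middle line gives $1/(s\sqrt n)$. Every fixed law therefore has the root-n rate.

The rank of $G$ is finite whenever $(U,X)$ takes finitely many values, because $\psi$ and $\xi$ are independent given $(A,U,X)$. In that case the theorem covers infinite-dimensional kernel bridges.

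For the lower bounds, Appendix C constructs one experiment with finitely valued data, three bridge features and constant policies. In it, $\mathcal C_0=\mathcal C_{\rm ca}$, so the bounds apply to both targets. It contains a law $P_\circ$ with $G=0$, and laws $P_{s,m,b}$ with strength $s$ and margin $m$. For a given learner, $0<s\le1/32$ and $0\le m\le1/4$, define

$$\mathcal R_n(s,m)=\sup\big\{\mathbb E_{P_{s,m',b}}\,\mathcal E_0(\widehat\pi):\ m\le m'\le2m,\ |b|\le1/2\big\}.$$

**Theorem 5 (Lower bounds).** *The following hold for all learners, including randomized ones.*

*(a) $\mathcal R_n(s,m)\ge c\min\{1,\ 1/N+\min(m,1/(Nm))\}$.*

*(b) If $\mathbb E_{P_\circ}\mathcal E_0(\widehat\pi)\le L/\sqrt n$ and $n\ge n_0(L)$, then $\mathcal R_n(s,m)\ge c$ whenever $N\le c\sqrt{\log n}$.*

*(c) If $\mathcal R_n(s,0)\le L/N$ and $N\ge N_0(L)$, then $\mathcal R_n(s,m)\ge cm$ whenever $Nm^2\le c\sqrt{\log N}$.*

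*(d) For every positive sequence $\alpha_n\to0$, there is a compact convex $\Theta\subset\mathbb R^3$ for which no learner has $\mathcal E_0(\widehat\pi)=O_P(\alpha_n)$ at every law satisfying Assumption 1.*

The spectral learner meets the risk hypothesis in (b). It meets the one in (c) when $N>\kappa\sqrt{\log n}$. Thus no learner with these guarantees improves any line of (8), or either logarithmic threshold, by more than a constant factor.

Part (a) also shows that $C_P$ in (7) must depend on $P$. Even for fixed $s$, a margin $m=N^{-1/2}$ forces excess regret of order $n^{-1/4}$. Part (d) shows that the semialgebraic hypothesis cannot be replaced by convexity.

## 6 A Population Example

The two-world design of Anonymous (2027, Appendices A.4 and D.5) shows that the choice of target matters. We keep its units. The variables $Y$ and $W$ are binary, $A$ is fair, $Z$ is independent noise, and all cells have positive probability. The four bridge values lie in a ball of radius 3. The arm means are $y_0=.22$ and $y_1=.78$, and $P(W=A\mid A)=17/25$.

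An exact bridge is determined by $k_a=\mathbb E[h_a\mid A=1-a]$, $a=0,1$. Its treatment contrast is $.28+(k_1-k_0)/2$, and its squared norm is

$$\tfrac12\sum_a\big\{(y_a+k_a)^2+(25/9)^2(y_a-k_a)^2\big\}.$$

This is below 9 at both $(k_0,k_1)=(0,1)$ and $(1,0)$. Their midpoint satisfies Proposition 1(b). By Proposition 1(c), the closure of the causal effect range is exactly $[-.22,.78]$. The causal minimax policy treats with probability $.78$ and has regret $.1716$.

The bridge contrast range is approximately $[-.4525,1.4440]$. Any learner that is consistent for the bridge target therefore converges to treatment probability $.7614$, and its excess causal regret converges to about $.0145$. For the learner of Theorem 2(c), expected excess causal regret is $O(n^{-1/2})$.

## 7 Conclusion

Root-n policy learning under nonunique bridges needs no interior solution, no known dual radius and no known sufficient tests. It holds at every law once the bridge class is compact and semialgebraic. For the ball, the cost of weak moments and small margins is given by (8) and cannot be avoided.

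**Limitations and future work.** The stratified learner relies on quantifier elimination, and we do not claim that it is efficient. The spectral learner is efficient for finite hulls, but its constants are conservative and we have not tested it numerically. The lower bounds address $(n,s,m)$ and not $V$. Rates for the causal target with continuous $\mathsf S$, and for moment operators of infinite rank, are not settled here.

## A Attainable Bridges: Proof of Proposition 1

Potential outcomes can be added to any joint law of $(U,O)$ that satisfies positivity. Set $Y(A)=Y$, and draw $Y(1-A)$ from the law of $Y$ in the other arm given $(U,X)$. Then $Y(a)\perp A\mid U,X$. To construct a model, it is therefore enough to construct $(U,O)$ with the other properties in Assumption 1.

**Part (a).** Let $\theta$ be attainable, so that $\theta\in\mathcal C_0$. Since $W\perp(A,Z)\mid U,X$,

$$\mathbb E[h_{\theta,a}\mid\mathsf S]=\mathbb E\big[\mathbb E[h_{\theta,a}\mid U,X]\mid\mathsf S\big],\qquad a=0,1.$$

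By positivity and the latent bridge equation, the inner expectation equals $\mathbb E[Y\mid A=a,U,X]\in[y_-,y_+]$ almost surely.

**Part (b).** We take $U$ to be a copy of $(A,Z)$ that occasionally switches arm, and we correct the conditional laws so that $P$ is unchanged. Work given $X=x$. Every formula below is measurable in $x$.

Write $h_a=h_{\theta,a}$ and $\lambda_a=P(A=a\mid x)$. For $u=(a,z)$, let $P_u$ be the law of $(Y,W)$ given $(A,Z)=u$, and let $p_u$ be its $W$-marginal. Let $\bar p_a$ be the law of $W$ in arm $a$, and put $\bar p=\lambda_0\bar p_0+\lambda_1\bar p_1$.

Let $\nu_\pm$ be $\nu$ conditioned to lie within $\gamma/2$ of $y_\pm$, and choose $D\ge1$ with $\nu_\pm\le D\nu$. Set $\eta=\min\{1/2,\gamma/8,c_0/D\}$ and $\eta_a=\eta\lambda_{1-a}$.

*1. Proxy laws.* For $u=(a,z)$, define

$$\bar q_a=\frac{\bar p_a-\eta\bar p}{1-\eta},\qquad q_u=\frac{p_u-\eta_a\bar q_{1-a}}{1-\eta_a}.$$

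By (3), $p_u\ge c_0\bar p$, so $\bar q_a$ is a probability law. Since $\lambda_0\bar q_0+\lambda_1\bar q_1=\bar p$, we have $\eta_a\bar q_{1-a}\le\eta\bar p$. Hence $q_u$ is also a probability law. Moreover,

$$(1-\eta_a)\bar q_a+\eta_a\bar q_{1-a}=(1-\eta)\bar q_a+\eta\bar p=\bar p_a,$$

so the average of $q_u$ over arm $a$ is $\bar q_a$.

*2. Laws after a switch.* As $|h_{1-a}|\le1$, its integrals under $q_u$ and $p_u$ differ by at most $2\eta/(1-\eta)\le\gamma/2$. Therefore $\int h_{1-a}\,dq_u$ lies between the means of $\nu_-$ and $\nu_+$. Let $\nu_u$ be the mixture of $\nu_\pm$ with this mean, and put $L_u=\nu_u\otimes q_u$. Then $\int(y-h_{1-a})\,dL_u=0$.

*3. Laws without a switch.* Let $\bar L_a$ be the average of $L_{u'}$ over $u'$ in arm $1-a$. Its $W$-marginal is $\bar q_{1-a}$. For $u$ in arm $a$, we have $\eta_a\bar L_a\le D\eta\,\nu\otimes\bar p\le P_u$. Thus

$$P'_u=\frac{P_u-\eta_a\bar L_a}{1-\eta_a}$$

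is a probability law with $W$-marginal $q_u$. Both $P_u$ and $\bar L_a$ integrate $y-h_a$ to zero, so $P'_u$ does too.

*4. The model.* Draw $U=(a,z)$ from the law of $(A,Z)$. With probability $1-\eta_a$, set $(A,Z)=U$ and draw $(Y,W)\sim P'_U$. Otherwise set $A=1-a$, draw $Z$ from its observed law in that arm, and independently draw $(Y,W)\sim L_U$.

The mass that switches into arm $a$ is $\lambda_{1-a}\eta_{1-a}=\lambda_a\eta_a$. Hence $(A,Z)$ has its observed law. Given $(A,Z)=u$, the pair $(Y,W)$ has law $(1-\eta_a)P'_u+\eta_a\bar L_a=P_u$.

Given $U$, the proxy $W$ has law $q_U$ whatever the value of $(A,Z)$. Given $(A,U)$, the proxy $Z$ is either constant or independent of $Y$. Positivity holds because $0<\eta_a<1$. Steps 2 and 3 give the latent bridge equation in the two arms.

**Part (c).** Let $\theta^\circ$ be as in (b), and let $\theta\in\mathcal C_+$. For $0<\lambda\le1$, part (b) applies to $(1-\lambda)\theta+\lambda\theta^\circ$. Letting $\lambda\downarrow0$ gives $\mathcal C_+\subset\mathcal C_{\rm ca}$. The reverse inclusion follows from (a), since $\mathcal C_+$ is closed. □

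## B Learning Guarantees

### B.1 Sampling error and reduction to set estimation

Put $e=\|\widehat G-G\|_F+\|\widehat v-v\|$. Each summand is the error of an average of vectors with norm at most one, so $\mathbb Ee\le2/\sqrt n$. Changing one observation changes $e$ by at most $4/n$. McDiarmid's inequality gives

$$P\{\sqrt n\,e>\ell(x)\}\le1/x,\qquad x\ge1. \tag{9}$$

**Lemma 6.** *For any target $\mathcal C$, the policy of Section 4.1 satisfies*

$$\mathbb E\,\mathcal E_{\mathcal C}(\widehat\pi)\le2K_\Pi\,\mathbb E\,d_H(\widehat{\mathcal C},\mathcal C)+C\sqrt{V/n}.$$

*Proof.* Let $\Delta=\sup_{\pi\in\Pi_0}\|\widehat r_\pi-r_\pi\|$. By convexity, $\Delta$ also bounds this error over $\Pi$. Replacing first $\widehat r$ by $r$ and then $\widehat{\mathcal C}$ by $\mathcal C$ gives

$$\sup_\pi|\widehat R(\pi)-R_{\mathcal C}(\pi)|\le2\Delta+K_\Pi d_H(\widehat{\mathcal C},\mathcal C).$$

The excess regret is at most twice this quantity plus $n^{-1/2}$.

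For independent signs $\epsilon_i$, let $T_\pi=n^{-1/2}\|\sum_i\epsilon_i\pi(X_i)\zeta_i\|$. Symmetrization gives $\mathbb E\Delta\le2n^{-1/2}\,\mathbb E\sup_{\Pi_0}T_\pi$. In a Hilbert space,

$$P\Big(\Big\|\sum_i\epsilon_ix_i\Big\|>u\Big)\le2\exp\Big\{-\frac{u^2}{2\sum_i\|x_i\|^2}\Big\}$$

(Pinelis, 1994). Given the data, $T_\pi$ therefore has sub-Gaussian increments in the empirical $L_2$ norm, and $\mathbb ET_\pi\le\sqrt2$. The entropy bound (van der Vaart & Wellner, 1996, Corollary 2.2.8) yields

$$\mathbb E\sup_{\Pi_0}T_\pi\le\sqrt2+C\int_0^1\sqrt{V\log(3/u)}\,du\le C\sqrt V.\qquad\square$$

### B.2 Root-n estimation of a semialgebraic set

We use three standard facts (Bochnak et al., 1998). Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Taking closures preserves dimension. Semialgebraic maps with nonempty values have semialgebraic, hence measurable, selections.

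We also use the main theorem of Daniilidis & Pang (2011; Section 4.3 of the preprint), in the bounded case:

> A semialgebraic map from a semialgebraic set $\mathcal M$ to nonempty closed subsets of a ball is locally Lipschitz in $d_H$, relative to $\mathcal M$, outside a set of dimension smaller than $\dim\mathcal M$.

**Lemma 7.** *If $\mu\in\mathcal M_0$, then $\mathbb E\,d_H(\mathcal C(\widetilde\mu),\mathcal C(\mu))\le C_P/\sqrt n$ for all $n$.*

*Proof.* By induction, each $\mathcal M_j$ is semialgebraic, and $\dim\mathcal M_{j+1}<\dim\mathcal M_j$ while $\mathcal M_j$ is nonempty. The chain therefore ends, and $\mu\in\mathcal M_j\setminus\mathcal M_{j+1}$ for exactly one $j$.

The set $\mathcal M_{j+1}$ is closed in $\mathcal M_j$, so $\operatorname{dist}(\mu,\mathcal M_{j+1})>0$. By construction, there are $L,\delta>0$ such that

$$d_H(\mathcal C(\mu'),\mathcal C(\mu))\le L\|\mu'-\mu\|\qquad\text{for }\mu'\in\mathcal M_j,\ \|\mu'-\mu\|\le\delta .$$

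Take $n$ so large that $3n^{-1/4}<\min\{\delta,\operatorname{dist}(\mu,\mathcal M_{j+1})\}$, and suppose $\|\widehat\mu-\mu\|\le n^{-1/4}$. Then $\widehat\mu$ is within $n^{-1/4}$ of $\mathcal M_j$ but not of $\mathcal M_{j+1}$, so $\widehat\jmath=j$. It follows that $\|\widetilde\mu-\mu\|\le2\|\widehat\mu-\mu\|+1/n\le\delta$, and hence

$$d_H(\mathcal C(\widetilde\mu),\mathcal C(\mu))\le L\,(2\|\widehat\mu-\mu\|+1/n).$$

The right side has mean $O(n^{-1/2})$. By Chebyshev's inequality, the excluded event has probability $O(n^{-1/2})$. Since $d_H\le2$ always, this event and the finitely many small $n$ only change the constant. □

### B.3 Proof of Theorem 2

By Lemmas 6 and 7, it suffices to write each target as $\mathcal C(\mu)$ for a known semialgebraic map with closed values. Each target contains $\theta^\dagger$, so $\mu\in\mathcal M_0$.

**(a)** For sufficient tests, use $\{\theta\in\Theta:G\theta=v\}$.

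For the tests (4), put $b_j=\mathbb E[\xi f_j(\mathsf S)]$ and let $E\subset\mathbb R^d$ be the span of these vectors. Since $g_\theta=\mathbb E[\xi\mid\mathsf S]^\top(\theta-\theta^\dagger)$, we have $g_\theta=0$ exactly when $\theta-\theta^\dagger\perp E$. The rows of $G$ are independent random vectors $d^{-1/2}\sum_j2^{-j}\chi_{kj}b_j$ in $E$.

For any nonzero $w\in E$, some $w^\top b_j$ is nonzero, so the inner product of $w$ with a row has no atoms. A row thus avoids any given proper subspace of $E$ almost surely. By induction, the $d$ rows span $E$ almost surely. Since $G\theta-v=G(\theta-\theta^\dagger)$, the tests are then sufficient.

**(b)** Let $\mu=(G,v,\Gamma)$ with $\Gamma=\mathbb E[\psi\psi^\top]$, and use

$$\big\{\theta\in\Theta:\ (\beta^\top(G\theta-v))^2\le\rho^2\beta^\top\Gamma\beta\ \text{ for all }\beta\big\}.$$

The condition says that the projection of $g_\theta$ onto the span of the tests has norm at most $\rho$. By hypothesis this projection is $g_\theta$.

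**(c)** Let $\mu$ be the vector of cell probabilities. Let $\mathcal P(\theta)$ consist of the laws $p$ on the alphabet with these properties:

- $X$ is constant and $0<p(A=1)<1$;
- $W\perp(A,Z)$ and $Y\perp Z\mid A$;
- $\mathbb E_p[Y-h_{\theta,A}\mid A]=0$.

These conditions are semialgebraic in $(p,\theta)$. We claim that $\theta\in\Theta$ is attainable exactly when $\mu\in\operatorname{conv}\mathcal P(\theta)$.

If $\theta$ is attainable, the conditional law of $O$ given $(U,X)$ lies in $\mathcal P(\theta)$ almost surely. In finite dimension, the mean of a bounded random vector belongs to every convex set that contains the vector almost surely. Hence $\mu\in\operatorname{conv}\mathcal P(\theta)$. Conversely, a finite mixture of laws in $\mathcal P(\theta)$ gives a model in which $U$ is the mixture label.

By Carathéodory's theorem, the number of components can be bounded by the size of the alphabet. Attainability is therefore a first-order condition on $(\mu,\theta)$. So is membership in the closure of the attainable set for a given $\mu$.

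**(d)** By Proposition 1, $\mathcal C_{\rm ca}=\mathcal C_+$. For each value $u$ of $\mathsf S$, consider

$$3^{-1/2}\,\mathbb E\big[\mathbf 1\{\mathsf S=u\}\,(h_{\theta,A}-Y,\ \ h_{\theta,1-A}-y_-,\ \ y_+-h_{\theta,1-A})\big].$$

A vector $\theta\in\Theta$ belongs to $\mathcal C_+$ exactly when each of these triples lies in $\{0\}\times[0,\infty)^2$. Stacking them gives a condition $G\theta-v\in\mathcal K$ with a polyhedral cone $\mathcal K$. The stacked $G$ and $v$ are again means of variables with norm at most one, so (9) applies to them. □

### B.4 Proof of Proposition 3

*1. Choice of $H$.* The compact sets $\mathcal C^t$ decrease to $\mathcal C^0$, so $\omega_P(t)\to0$ as $t\downarrow0$. The modulus is a semialgebraic function of $(G,v,t)$. Fix finitely many polynomials that describe its graph, and let $D$ be the sum of their degrees.

For fixed $(G,v)$, the graph of $t\mapsto\omega_P(t)$ has empty interior. It therefore lies in the zero set of the product of those polynomials that do not vanish identically in $(t,\omega)$. This product is nonzero and has degree at most $D$.

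Either $\omega_P$ vanishes near zero, or its Puiseux expansion gives $\omega_P(t)\sim c_Pt^\gamma$ with $c_P,\gamma>0$. In the second case, two distinct monomials of the product have the same order along the graph. Thus $i+\gamma j=i'+\gamma j'$ for distinct pairs of integers in $[0,D]$, which forces $\gamma\ge1/D$.

Set $H=3/(2^{1/D}-1)$. In both cases,

$$H\{\omega_P(4t)-\omega_P(2t)\}\ge2\omega_P(2t)\qquad\text{for all sufficiently small }t. \tag{10}$$

*2. The uniform bound.* Put $t=t_n$. By (9), $e\le t$ with probability at least $1-1/n$. On this event,

$$\mathcal C^0\subset\widehat{\mathcal C}^t\subset\mathcal C^{2t}\subset\mathcal C^{4t}\subset\widehat{\mathcal C}^{5t}\subset\mathcal C^{6t}.$$

Hence $d_H(\widehat{\mathcal C}^t,\mathcal C^0)\le\omega_P(2t)$ and

$$\omega_P(4t)-\omega_P(2t)\le d_H(\widehat{\mathcal C}^{5t},\widehat{\mathcal C}^t)\le\omega_P(6t).$$

Whether or not (5) holds, the selected set is within $(H+1)\omega_P(6t)$ of $\mathcal C^0$. Lemma 6 gives the uniform bound.

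*3. The pointwise bound.* On the same event, suppose (5) holds and $n$ is large enough for (10). Then

$$2\omega_P(2t)<d_H(\mathcal C(\widetilde\mu),\widehat{\mathcal C}^t)\le d_H(\mathcal C(\widetilde\mu),\mathcal C^0)+\omega_P(2t).$$

So $\widehat{\mathcal C}^t$ is closer to $\mathcal C^0$ than $\mathcal C(\widetilde\mu)$ is. The safeguard cannot increase the error on this event, and Lemmas 6 and 7 give (7). □

### B.5 Proof of Theorem 4

By Lemma 6, it suffices to show that $\mathbb E\,d_H(\widehat{\mathcal C},\mathcal C_0)\le C\varepsilon_n(s,m)$. The first regime follows from $d_H\le2$. If $G=0$, then (9) gives $\widehat{\mathcal C}=\mathbb B=\mathcal C_0$ with probability at least $1-1/n$, which is enough.

Assume now that $G\ne0$ and $N>\kappa\sqrt{\log n}$. Since $\ell(x)\le5\sqrt{\log x}$ for $x\ge3$, we have $s>4t_n$. Let $Q$ be the projector onto $\ker G$, so that $\mathcal C_0=\theta_{\min}+mQ\mathbb B$. Put

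$$w=8e/s,\qquad\tau=8\ell(N)/N .$$

Then $\mathbb Ew\le16/N$, and $P(w>\tau)\le1/N$ by (9). Work on the event $w\le\tau$. Since $s\le1$, we have $N\le n$, so $e\le t_n$ on this event.

*1. Rank.* By Weyl's inequality, $\widetilde G$ has the same rank as $G$ and $\widehat s\in[s/2,2s]$. The discarded singular values are at most $e$, so $\|\widetilde G-G\|_{\rm op}\le2e$.

*2. Null space and center.* Since $I-\widetilde Q=\widetilde G^+\widehat G$,

$$(I-\widetilde Q)Q=\widetilde G^+(\widehat G-G)Q,\qquad(I-Q)\widetilde Q=G^+(G-\widetilde G)\widetilde Q .$$

Each has operator norm at most $2e/s$. Also $\|\widehat v-\widehat G\theta_{\min}\|\le e$. The identities

$$Q-\widetilde Q=(I-\widetilde Q)Q-\widetilde Q(I-Q),$$

$$\widetilde G^+\widehat v-\theta_{\min}=\widetilde G^+(\widehat v-\widehat G\theta_{\min})-\widetilde Q(I-Q)\theta_{\min}$$

show that both left sides have norm at most $w/2$. Projection onto $\mathbb B$ does not increase the distance to $\theta_{\min}$. Therefore

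$$|z-m^2|\le w,\qquad d_H(\widehat{\mathcal C},\mathcal C_0)\le w+|\widehat m-m| .$$

*3. Margin.* We have $\widehat N\in[N/2,2N]$ and $\ell(4N)\le2\ell(N)$. The threshold in (6) therefore lies in $[2\tau,16\tau]$.

If $\widehat m>0$, then $m^2\ge z-w>\tau\ge w$, and $|\widehat m-m|\le w/m\le m$. If $\widehat m=0$, then $|\widehat m-m|=m$ and $m^2\le17\tau$. Thus $|\widehat m-m|\le m$ always, and $|\widehat m-m|\le w/m$ when $m^2>17\tau$.

*4. Expectation.* The event $w>\tau$ contributes at most $2/N$. Hence $\mathbb E\,d_H\le18/N+m$, which proves the second regime. In the third regime, $m^2>680\sqrt{\log N}/N\ge17\tau$. Then

$$\mathbb E\,d_H\le\frac{18}{N}+\frac{16}{Nm}\le\frac{34}{Nm}.$$

No step here or in Appendix B.1 uses the dimension. The Hilbert-space statement follows with the Hilbert–Schmidt norm in place of $\|\cdot\|_F$. □

## C Lower Bounds

### C.1 The experiment

Let $X$ be constant, so that policies are numbers $p\in[0,1]$. Let $A$ be fair, and let $Z$ be uniform on $\{-1,1\}^2$ and independent of $A$. Fix $\sigma\in[0,1/2]$ and $\beta\in\mathbb R^2$ with $\|\beta\|\le1$. Given $(A,Z)$, the variables $W_1,W_2,W_3,Y$ are independent signs with the following means.

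| | $W$ | $Y$ |
|---|---|---|
| $A=1$ | $(\sigma Z_1,\ \sigma Z_2,\ 0)$ | $\sigma\beta^\top Z/4$ |
| $A=0$ | $(0,\ 1/2,\ 1/2)$ | $0$ |

The control bridge is zero. The treated bridge is $\theta^\top W/4$ with $\theta=(\theta_1,\theta_2,\theta_3)$, and the tests are $\psi=AZ/2$. Direct calculation gives

$$g_\theta=\tfrac{\sigma}{4}A\,Z^\top\{(\theta_1,\theta_2)-\beta\},\qquad G=\tfrac{\sigma}{16}\,[\,I_2\ \ 0\,],\qquad v=\tfrac{\sigma}{16}\beta,\qquad r_p=\tfrac{p}{16}(0,1,1).$$

The tests are sufficient. All cell probabilities are bounded below by a universal constant, and $|k_\theta|\le\sqrt3/4$. By Proposition 1(b), every element of $\mathcal C_0$ is attainable. Hence Assumption 1 holds and $\mathcal C_{\rm ca}=\mathcal C_0$ whenever $\mathcal C_0$ is nonempty.

Let $P_\circ$ be the law with $\sigma=0$. Let $P_{s,m,b}$ have $\sigma=16s$ and $\beta=(\sqrt{1-m^2-b^2},\,b)$. For $\Theta=\mathbb B$, this law has strength $s$, margin $m$, and contrast interval $[b-m,b+m]/16$. Consequently

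$$16R(p)=\max\{(1-p)(m+b)_+,\ p\,(m-b)_+\},\qquad16\inf_pR(p)\le m/2 . \tag{11}$$

In particular,

$$16\,\mathcal E_0(p)\ge\begin{cases}(m-|b|)\,\big|p-\tfrac12-\tfrac{b}{2m}\big|,&|b|<m,\\[2pt](1-p)\,b,&b\ge m.\end{cases} \tag{12}$$

Cell probabilities are Lipschitz in $(\sigma,\sigma\beta)$. For two laws $P,P'$ of the experiment and any event $E$, Cauchy–Schwarz gives

$$P'^n(E)\le\sqrt{D\,P^n(E)},\qquad D=\{1+\chi^2(P'\|P)\}^n\le e^{Cn(|\sigma-\sigma'|^2+\|\sigma\beta-\sigma'\beta'\|^2)}. \tag{13}$$

It follows that

$$\max\{P^n(E),\,P'^n(E^c)\}\ge1/(4D). \tag{14}$$

Both inequalities allow $E$ to depend on independent randomization. In parts (a), (b) and (c) below, $\beta_1^2\ge1/2$, so $\beta_1$ is a Lipschitz function of the squared margin.

### C.2 Proof of Theorem 5

Write $\widehat p$ for the learned policy.

**(a)** First compare $P_{s,m,b}$ and $P_{s,m,-b}$ with $b=\min(1,1/N)/2$. Here $D\le C$. By (11), the excess regret is at least $b/32$ under the first law when $\widehat p\le1/2$. The same holds under the second law when $\widehat p>1/2$. Inequality (14) gives $\mathcal R_n(s,m)\ge c\min(1,1/N)$.

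Next let $m>0$, $b=m/2$ and $\gamma=\min\{1,1/(Nm^2)\}$. Compare the margins $m$ and $(1+\gamma)m$. Then $D\le\exp(CN^2m^4\gamma^2)\le C$. The optimal policies differ by $\gamma/\{4(1+\gamma)\}\ge\gamma/8$, and both slopes in (12) are at least $m/2$. Apply (14) to the event that $\widehat p$ is closer to the second optimum. This gives

$$\mathcal R_n(s,m)\ge cm\gamma=c\min\{m,1/(Nm)\}.$$

The two bounds together prove (a).

**(b)** Under $P_\circ$, we have $\mathcal C_0=\mathbb B$ and $16\,\mathcal E_0(p)=\sqrt2\,|p-1/2|$. Markov's inequality gives $P_\circ^n(\widehat p>3/4)\le64L/\sqrt n$.

Take $P'=P_{s,m,1/2}$. If $N\le c\sqrt{\log n}$ with $c$ small enough, then $D\le e^{CN^2}\le n^{1/4}$. By (13), $P'^n(\widehat p>3/4)\le1/2$ for $n\ge n_0(L)$. On the complementary event, (12) gives $\mathcal E_0(\widehat p)\ge1/128$.

**(c)** If $Nm^2\le1$, apply (a). Otherwise $Nm\ge\sqrt N$. Under $P=P_{s,0,m/2}$, the event $\widehat p\le7/8$ incurs excess regret at least $m/256$. Its probability is therefore at most $256L/(Nm)\le256L/\sqrt N$.

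Take $P'=P_{s,m,m/2}$. If $Nm^2\le c\sqrt{\log N}$ with $c$ small enough, then $D\le e^{CN^2m^4}\le N^{1/4}$. By (13), $P'^n(\widehat p\le7/8)\le1/2$ for $N\ge N_0(L)$. The optimum under $P'$ is $3/4$. On the complementary event, (12) gives $\mathcal E_0(\widehat p)\ge m/256$.

**(d)** Take $\sigma=1/2$ and $\beta_u=(\cos u,\sin u)/2$ for $u\in[0,1]$, and call the resulting law $P_u$. For a continuous $f:[0,1]\to[1/8,1/4]$, define the compact convex set

$$\Theta=\operatorname{conv}\big\{(\beta_u,\ y-\tfrac12\sin u):\ u\in[0,1],\ y\in\{-\tfrac18,f(u)\}\big\}\subset\mathbb B .$$

Each $\beta_u$ is an extreme point of a disc. The solution set under $P_u$ is therefore the segment between the two generating points with index $u$, and the contrast interval is $[-1/8,f(u)]/16$. The optimal policy and the excess regret $\mathcal E^{u}$ under $P_u$ satisfy

$$p^*(u)=\frac{f(u)}{f(u)+1/8},\qquad\mathcal E^{u}(p)\ge\frac{|p-p^*(u)|}{128}.$$

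By choosing $f$, we can make $p^*$ any continuous function from $[0,1]$ to $[1/2,2/3]$.

By (13), there is a constant $D_0$ such that $D\le D_0$ whenever $|u-u'|\le n^{-1/2}$. Suppose a learner has excess regret $O_P(\alpha_n)$ at every $P_u$. Then the sets

$$F_k=\big\{u:\ P_u^n\{\mathcal E^{u}(\widehat p)>k\alpha_n\}\le1/(8D_0)\ \text{ for all }n\big\},\qquad k=1,2,\dots,$$

cover $[0,1]$. Each displayed probability is lower semicontinuous in $u$, because the cell probabilities and $\mathcal E^{u}(p)$ are continuous in $u$. Thus each $F_k$ is closed. By Baire's theorem, some $F_k$ contains an interval $I$ of positive length with rational endpoints.

Let $u,u'\in I$ with $|u-u'|\le n^{-1/2}$. By (14), the events $\{\mathcal E^{u}(\widehat p)\le k\alpha_n\}$ and $\{\mathcal E^{u'}(\widehat p)\le k\alpha_n\}$ cannot be disjoint. Therefore

$$|p^*(u)-p^*(u')|\le256k\alpha_n\qquad\text{for all }n\text{ and all }u,u'\in I\text{ with }|u-u'|\le n^{-1/2}. \tag{15}$$

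For fixed $(k,I)$, the continuous functions into $[1/2,2/3]$ that satisfy (15) form a closed set in the uniform norm. This set has empty interior: since $\alpha_n\to0$, a sufficiently narrow spike of any small height violates (15). There are countably many pairs $(k,I)$, so Baire's theorem gives a function $p^*$ that violates (15) for all of them. This function depends only on $(\alpha_n)$. For the corresponding $\Theta$, no learner attains the rate $\alpha_n$ at every law. □
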